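# A SHORT PROOF OF THE ORACLE PROPERTY FOR VARIABLE SELECTION IN A CATEGORICAL VARYING-COEFFICIENT MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression effects differ across demographic groups, regressors can be selected by an adaptive group LASSO with cross-validated kernel bandwidths and a BIC-tuned penalty. Gao, Peng, Ren and Zhang (2017) showed that this procedure selects consistently and is $\sqrt N$-consistent, and that it is asymptotically normal when every covariate is relevant and an identification condition holds. Their result rests on an asymptotic theory of the bandwidths. We give a short, self-contained proof that needs no convergence rate for the bandwidths. The setting is theirs: i.i.d. data, fixed dimensions and coefficients, errors with conditional mean zero, and their moment and rank conditions. The proof compares each of the two tuning criteria with its value at a single point. It also shows that the tuned estimator is within $O_P(1/N)$ of the oracle estimator.

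*Key words and phrases.* Adaptive group LASSO, BIC, cross-validation, oracle property, varying-coefficient regression.

## 1. Introduction

The association between a risk factor and a health outcome often changes with age, sex and race. An analyst with many candidate factors must then decide which of them matter while letting their effects vary between groups. For a study of body mass index, Gao et al. (2017) combined the categorical varying-coefficient model of Li, Ouyang and Racine (2013) with an adaptive version of the group LASSO [Yuan and Lin (2006), Zou (2006), Wang and Leng (2008)]. Their main result, Theorem 2.3 of that paper, gives the large-sample behavior of the estimator when both the bandwidths and the penalty are chosen from the data.

That theorem stands on several layers of earlier work. Theorems 1 and 3 of Li, Ouyang and Racine (2013) supply rates for the cross-validated bandwidths, separately with and without irrelevant covariates. Two further theorems treat the penalized estimator with given weights, and the normal limit comes from Theorem 2 of Li, Ouyang and Racine (2013). The customary treatment of BIC tuning also needs an oracle theorem for a reference sequence of penalties, followed by separate analyses of underfitted and overfitted models [Wang, Li and Tsai (2007), Wang and Leng (2007), Wang and Xia (2009)]. A recent instance is Ghosh, Gupta and Ghosh (2026, Theorem 5.3).

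We prove the theorem without any of these results, in three steps.

1. Cross-validation does at least as well at its minimizer as at bandwidth zero. This alone keeps the kernel fit within $O_P(N^{-1/2})$ of ordinary least squares in each cell, whether or not some covariates are irrelevant.
2. BIC does at least as well at its minimizer as at one explicit penalty of order $O_P(1)$. The resulting inequality rules out underfitting and overfitting together.
3. The same comparison shows that the selected fit is at least as close to the oracle estimator as the fit at that penalty. No bound on the selected penalty is needed.

The only limit theorems used are the law of large numbers and the central limit theorem for i.i.d. sums.

Several ingredients are due to others. The leave-one-out identity is classical [Allen (1974)], and it is a standard tool for analyzing cross-validation [Li (1987), Hansen and Racine (2012)]. Discrete kernel estimators are viewed as shrunken cell means in, for example, Heiler and Mareckova (2019). Comparison of BIC with a reference penalty comes from Wang, Li and Tsai (2007), and centering the loss at the unpenalized estimator from Wang and Leng (2007). Part 1 of our Lemma B.1 is a coarse group analogue of Lemma 1 of Amann and Schneider (2018). Our contribution is step 1, with its refinement in Lemma 2.1(2), and the streamlined argument of steps 2 and 3. We did not have access to the supplement of Gao et al. (2017), so our account of their proof follows the published article.

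Section 2 describes the procedure and states the results, and Section 3 discusses their scope. The assumptions are collected in Appendix A and all proofs in Appendix B.

## 2. Methodology

### 2.1. Brief review: The model and its bandwidths

Consider

$$Y_i=X_i'\beta_0(\bar Z_i)+\varepsilon_i,\qquad i=1,\dots,N, \tag{2.1}$$

with regressors $X_i\in\mathbb R^p$. The $r$ categorical covariates $Z_i=(\bar Z_i',\tilde Z_i')'$ consist of $\bar r$ relevant ones, $\bar Z_i$, and possibly some irrelevant ones, $\tilde Z_i$. The split is unknown. We call the points of the finite support $\mathcal D=\{z^1,\dots,z^m\}$ of $Z_i$ *cells*, and write $\beta_0(z)$ for $\beta_0(\bar z)$. With probability tending to one every cell is observed.

For $\Theta=(\theta_1,\dots,\theta_r)'\in[0,1]^r$, let

$$L(w,z,\Theta)=\prod_{s:\,w_s\ne z_s}\theta_s,\qquad G(z,\Theta)=\sum_{i=1}^N X_iX_i'L(Z_i,z,\Theta),$$

$$\hat\beta(z,\Theta)=G(z,\Theta)^{-1}\sum_{i=1}^N X_iY_iL(Z_i,z,\Theta).$$

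Let $\hat\beta_{-i}(\Theta)$ be $\hat\beta(Z_i,\Theta)$ computed without observation $i$. The bandwidth $\hat\Theta$ is any minimizer over $[0,1]^r$ of

$$CV(\Theta)=\frac1N\sum_{i=1}^N\{Y_i-X_i'\hat\beta_{-i}(\Theta)\}^2 .$$

Write $\tilde\beta(z)=\hat\beta(z,\hat\Theta)$ for the kernel estimator. Write $\check\beta(z)=\hat\beta(z,0)$, which is ordinary least squares within cell $z$.

**LEMMA 2.1.** *Let Assumptions 1 and 3 hold, and let $z\in\mathcal D$.*

1. $\tilde\beta(z)-\beta_0(z)=O_P(N^{-1/2})$.
2. *If Assumption 2 also holds, then $\hat\Theta\to_P0$ and $\tilde\beta(z)-\check\beta(z)=o_P(N^{-1/2})$.*

This lemma replaces the bandwidth rates used by Gao et al. (2017). Its first part needs no identification condition on the bandwidths.

### 2.2. Variable selection on $X_i$

An $m\times p$ matrix $B$ has rows $\beta_1',\dots,\beta_m'$ and columns $b_1,\dots,b_p$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $B_0$ and $\tilde B$ have rows $\beta_0(z^j)'$ and $\tilde\beta(z^j)'$. Let $U=\{s:b_{0s}\neq0\}$ and $p^*=|U|$. A subscript $U$ extracts the coordinates in $U$. Put

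$$Q(B)=\sum_{j=1}^m\sum_{i=1}^N(Y_i-X_i'\beta_j)^2L(Z_i,z^j,\hat\Theta),$$

$$\hat B_\gamma=\operatorname*{argmin}_B\Big\{Q(B)+\sum_{s=1}^p\gamma_s\|b_s\|\Big\},\qquad \gamma_s\ge 0. \tag{2.2}$$

Let $\mathcal V$ be the space of matrices whose columns outside $U$ vanish. The *oracle estimator* $B^*$ minimizes $Q$ over $\mathcal V$.

We first record a by-product for given weights. It is not needed for the main theorem.

**THEOREM 2.1.** *Let Assumptions 1 and 3 hold, and let the possibly random weights satisfy $\|\gamma_U\|=O_P(\sqrt N)$.*

1. $\|\hat B_\gamma-B_0\|=O_P(N^{-1/2})$.
2. *There is $W_N=O_P(1)$, depending on $\gamma$ only through $\gamma_U$, such that $\min_{s\notin U}\gamma_s>W_N\sqrt N$ implies $\hat B_\gamma\in\mathcal V$ and $\|\hat B_\gamma-B^*\|\le W_N\|\gamma_U\|/N$.*

If $\min_{s\notin U}\gamma_s\ge\omega\sqrt N$, the conclusions of part 2 thus hold with limiting probability as close to one as desired once $\omega$ is large. We understand Theorems 2.1 and 2.2 of Gao et al. (2017) in this sense.

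The data-driven weights are $\gamma_s=t/\|\tilde b_s\|$ for a scalar $t\ge0$. If $\tilde b_s=0$, column $s$ is held at zero and contributes no penalty. Denote the resulting estimator by $\hat B(t)$, and the set of its nonzero columns by $S(t)$. The selected value $\hat t$ is any minimizer over $t\ge0$ of

$$MBIC(t)=\ln\frac{Q(\hat B(t))}{N}+|S(t)|\,\frac{\ln N}{N}. \tag{2.3}$$

Here the degrees of freedom count the nonzero coefficient functions. The minimum is attained, because $\hat B(t)$ is continuous and eventually zero, and $|S(t)|$ is lower semicontinuous.

**THEOREM 2.2.** *Let Assumptions 1 and 3 hold, and let $\hat\beta_j'$ be the $j$th row of $\hat B(\hat t)$.*

1. $\Pr(S(\hat t)=U)\to1$.
2. *If Assumption 2 also holds, then for $j=1,\dots,m$,*
$$\sqrt N\{\hat\beta_{jU}-\beta_{0U}(z^j)\}\to_D N\big(0,\,A(z^j)^{-1}\Omega(z^j)A(z^j)^{-1}\big),$$
*where $A(z)=E[X_{iU}X_{iU}'\mid Z_i=z]\Pr(Z_i=z)$ and $\Omega(z)=E[\varepsilon_i^2X_{iU}X_{iU}'\mid Z_i=z]\Pr(Z_i=z)$.*
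3. *With or without irrelevant covariates, $\hat\beta_{jU}-\beta_{0U}(z^j)=O_P(N^{-1/2})$ for $j=1,\dots,m$.*
4. $\|\hat B(\hat t)-B^*\|=O_P(1/N)$.

Parts 1–3 are Theorem 2.3 of Gao et al. (2017). Part 4 sharpens the $o_P(N^{-1/2})$ approximation that asymptotic normality requires.

**REMARK 2.1.** Gao et al. (2017) delete the covariates with $\hat\theta_s=1$ before penalizing. Theorem 2.2 holds with or without this deletion; see Section B.6.

**REMARK 2.2.** Their statement also assumes $\|b_{0s}\|\gg N^{-1/2}$ for $s\in U$. This is automatic in their setting and ours, where the coefficients do not change with $N$. Section B.6 shows that the condition would not suffice for coefficients that shrink with $N$.

## 3. Conclusions with discussions

Both tuning steps can be analyzed through the inequality that defines them. A rate for $\hat\Theta$ is unnecessary because cross-validation controls the fitted coefficients directly. A rate for $\hat t$ is unnecessary because BIC, among fits with the correct support, prefers the one nearest the oracle estimator.

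We do not reprove the bandwidth rates of Li, Ouyang and Racine (2013), or their result on the probability of detecting an irrelevant covariate, since the theorem needs neither. Like the original, our result concerns fixed $p$ and $r$ and gives no limit law when irrelevant covariates are present. It is also pointwise in $\beta_0$. For the nonuniformity of such oracle results, see Pötscher and Schneider (2009).

## APPENDIX A: ASSUMPTIONS

The conditions are those of Gao et al. (2017), with the regression condition $E[\varepsilon_i\mid X_i,Z_i]=0$, implicit there, written out. Their identification condition for the case of irrelevant covariates is omitted because we do not use it.

**ASSUMPTION 1.**

1. The $(X_i,Z_i,Y_i)$ are i.i.d. from (2.1), with a law that does not depend on $N$, and $E[\varepsilon_i\mid X_i,Z_i]=0$. The support $\mathcal D$ is finite, and $\tilde Z_i$ is independent of $(X_i,\bar Z_i,\varepsilon_i)$.
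2. $E[Y_i^2\mid X_i,\bar Z_i]$ is bounded, and $E[\varepsilon_i^2X_iX_i'\mid\bar Z_i=\bar z]$ is positive definite for every $\bar z$.

**ASSUMPTION 2** (Relevant covariate case). We have $\bar r=r$. Moreover, with

$$\eta_\Theta(z)=\big(E[X_iX_i'L(Z_i,z,\Theta)]\big)^{-1}E[X_iX_i'\beta_0(Z_i)L(Z_i,z,\Theta)],$$

the only $\Theta\in[0,1]^r$ for which $\eta_\Theta(z)=\beta_0(z)$ in every cell is $\Theta=0$.

Gao et al. (2017) express this equivalently, through the vanishing of a sum of positive definite quadratic forms in $\eta_\Theta(z)-\beta_0(z)$.

**ASSUMPTION 3.** The set $U$ is nonempty, and $E[X_iX_i'\mid\bar Z_i=\bar z]$ is finite and positive definite for every $\bar z$.

Under Assumptions 1 and 3, each $M(z)=E[X_iX_i'1(Z_i=z)]$ is positive definite. Also $E\varepsilon_i^2>0$, and $EY_i^2$, $E\varepsilon_i^2$, $E\|X_i\|^2$ and $E\|X_i\|^2\varepsilon_i^2$ are finite. The last holds because $E[\varepsilon_i^2\mid X_i,\bar Z_i]\le E[Y_i^2\mid X_i,\bar Z_i]$.

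## APPENDIX B: PROOFS

### B.1. Least squares within cells

Write $C(z)=G(z,0)$ and $G(z)=G(z,\hat\Theta)$. Let $\lambda$ be the smallest eigenvalue among the $C(z)$, and $\Lambda$ the largest eigenvalue of $\sum_iX_iX_i'$. The kernel lies in $[0,1]$ and equals one within a cell, and $C(z)/N\to_PM(z)$. Hence, for all $\Theta$,

$$\lambda I\preceq C(z)\preceq G(z,\Theta)\preceq\Lambda I,\qquad 1/\lambda=O_P(1/N),\qquad\Lambda=O_P(N). \tag{B.1}$$

By the central limit theorem,

$$\xi_N(z):=\frac{C(z)\{\check\beta(z)-\beta_0(z)\}}{\sqrt N}=\frac1{\sqrt N}\sum_iX_i\varepsilon_i1(Z_i=z) \tag{B.2}$$

is asymptotically normal. In particular, $\check\beta(z)-\beta_0(z)=O_P(N^{-1/2})$.

Define the residuals $e_i=Y_i-X_i'\check\beta(Z_i)$ and the leverages $h_i=X_i'C(Z_i)^{-1}X_i\le\|X_i\|^2/\lambda$. Since $E\|X_i\|^2<\infty$, we have $\max_i\|X_i\|^2=o_P(N)$, so $\bar h:=\max_ih_i=o_P(1)$. By orthogonality,

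$$\sum_i\varepsilon_i^2-\sum_ie_i^2=\sum_i(e_i-\varepsilon_i)^2\le\Lambda\sum_z\|\check\beta(z)-\beta_0(z)\|^2=O_P(1).$$

Therefore $N^{-1}\sum_ie_i^2\to_PE\varepsilon_i^2>0$, and

$$T:=\sum_ih_ie_i^2\le\frac2\lambda\sum_i\|X_i\|^2\varepsilon_i^2+2\bar h\sum_i(e_i-\varepsilon_i)^2=O_P(1).$$

From now on we work on the event that $\lambda>0$, $\bar h\le1/2$ and $\sum_ie_i^2>0$. Its probability tends to one. On it, all the leave-one-out estimators exist for every $\Theta$.

### B.2. Proof of Lemma 2.1

*Part 1.* Put $\tilde e_i=Y_i-X_i'\tilde\beta(Z_i)$ and $\tilde h_i=X_i'G(Z_i)^{-1}X_i$. By (B.1), $0\le\tilde h_i\le h_i$. Subtracting the normal equations with and without observation $i$ gives

$$G(Z_i)\{\tilde\beta(Z_i)-\hat\beta_{-i}(\hat\Theta)\}=X_i\{Y_i-X_i'\hat\beta_{-i}(\hat\Theta)\}.$$

So the leave-one-out residual is $\tilde e_i/(1-\tilde h_i)$ at $\hat\Theta$, and likewise $e_i/(1-h_i)$ at $0$. For $0\le h\le1/2$ we have $1+2h\le(1-h)^{-2}\le1+2h+8h^2$. Thus $CV(\hat\Theta)\le CV(0)$ yields

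$$\sum_i\tilde e_i^2(1+2\tilde h_i)\le\sum_ie_i^2(1+2h_i)+8\bar hT .$$

Within each cell, the residuals $e_i$ are orthogonal to the regressors. Hence

$$D:=\sum_i\tilde e_i^2-\sum_ie_i^2=\sum_i(\tilde e_i-e_i)^2\ge\lambda\sum_z\|\tilde\beta(z)-\check\beta(z)\|^2, \tag{B.3}$$

and the preceding inequality reads

$$D\le2\sum_i(h_ie_i^2-\tilde h_i\tilde e_i^2)+8\bar hT. \tag{B.4}$$

Dropping the terms $\tilde h_i\tilde e_i^2$ gives $D\le6T=O_P(1)$. Part 1 follows from (B.1)–(B.3).

*Part 2.* The normal equations for $\tilde\beta(z)$ are

$$\sum_{w\in\mathcal D}L(w,z,\hat\Theta)\,C(w)\{\check\beta(w)-\tilde\beta(z)\}=0.$$

Divide by $N$ and use part 1. This gives $F_z(\hat\Theta)\to_P0$, where

$$F_z(\Theta)=\sum_{w\in\mathcal D}L(w,z,\Theta)M(w)\{\beta_0(w)-\beta_0(z)\}.$$

The vector $F_z(\Theta)$ is a positive definite matrix times $\eta_\Theta(z)-\beta_0(z)$. By Assumption 2, the continuous function $\sum_z\|F_z\|$ vanishes on the compact set $[0,1]^r$ only at $0$. Hence $\hat\Theta\to_P0$.

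Let $\rho=(\Lambda/\lambda)\max_s\hat\theta_s=o_P(1)$. Observations outside a cell have weight at most $\max_s\hat\theta_s$, so

$$C(z)\preceq G(z)\preceq(1+\rho)C(z). \tag{B.5}$$

Thus $h_i-\tilde h_i\le\rho h_i$. Since also $e_i^2-\tilde e_i^2\le2|e_i||\tilde e_i-e_i|$,

$$h_ie_i^2-\tilde h_i\tilde e_i^2\le\rho h_ie_i^2+2h_i|e_i||\tilde e_i-e_i|.$$

Insert this in (B.4) and apply the Cauchy–Schwarz inequality:

$$D\le2\rho T+4\sqrt{\bar hTD}+8\bar hT=o_P(1).$$

Now (B.3) completes the proof. ∎

### B.3. Deterministic bounds for the penalized fit

Let $\|B\|_G^2=\sum_j\beta_j'G(z^j)\beta_j$, so that $\lambda\|B\|^2\le\|B\|_G^2\le\Lambda\|B\|^2$. Let $R=Q(\tilde B)$. Since $\tilde B$ minimizes the quadratic $Q$, and $B^*$ minimizes it over $\mathcal V$,

$$Q(B)=R+\|B-\tilde B\|_G^2\quad\text{for all }B, \tag{B.6}$$

$$Q(B)=Q(B^*)+\|B-B^*\|_G^2\quad\text{for }B\in\mathcal V. \tag{B.7}$$

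**LEMMA B.1.** *For any weights $\gamma$, the estimator $\hat B=\hat B_\gamma$ has the following properties.*

1. $\|\hat B-\tilde B\|_G^2\le\sum_s\gamma_s\|\tilde b_s\|$.
2. *If $\hat b_s\neq0$, then $\gamma_s^2\le4\Lambda\|\hat B-\tilde B\|_G^2$.*
3. *For $B\in\mathcal V$, $Q(\hat B)-Q(B)\le\lambda^{-1/2}\|\gamma_U\|\,\|\hat B-B\|_G$. In particular, $\hat B\in\mathcal V$ implies $\|\hat B-B^*\|_G\le\lambda^{-1/2}\|\gamma_U\|$.*

PROOF. For part 1, compare the objective in (2.2) at $\hat B$ and at $\tilde B$, and use (B.6).

For part 2, the objective is differentiable in $b_s$ at $\hat B$. So $\gamma_s$ equals the norm of column $s$ of the gradient of $Q$. The rows of this gradient are the transposes of $2G(z^j)(\hat\beta_j-\tilde\beta_j)$, and $G(z^j)^2\preceq\Lambda G(z^j)$.

For part 3, comparison at $\hat B$ and $B$ gives

$$Q(\hat B)-Q(B)\le\sum_{s\in U}\gamma_s(\|b_s\|-\|\hat b_s\|)\le\|\gamma_U\|\,\|\hat B-B\|.$$

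For the last assertion, take $B=B^*$ and use (B.7). ∎

### B.4. Proof of Theorem 2.1

Put $x=\|\hat B_\gamma-\tilde B\|_G$, $a=\|B_0-\tilde B\|_G$ and $c=\lambda^{-1/2}\|\gamma_U\|$. Then $a=O_P(1)$ by Lemma 2.1, and $c=O_P(1)$ by hypothesis. Lemma B.1(3) with $B=B_0$ gives $x^2-a^2\le c(x+a)$, so $x\le a+c$. This proves part 1. Part 2 follows from Lemma B.1(2) and (3), with $W_N=\max\{2(a+c)\sqrt{\Lambda/N},\,N/\lambda\}$. ∎

### B.5. Proof of Theorem 2.2

By Lemma 2.1 and the bounds $\sum_ie_i^2\le\sum_i\tilde e_i^2\le R\le Q(0)\le m\sum_iY_i^2$,

$$\|\tilde B-B_0\|=O_P(N^{-1/2}),\qquad R/N=O_P(1),\qquad N/R=O_P(1). \tag{B.8}$$

*A reference penalty.* Put $d(t)=\|\hat B(t)-\tilde B\|_G^2$. Lemma B.1(1) gives $d(t)\le pt$. By Lemma B.1(2), $s\in S(t)$ therefore implies $t\le4p\Lambda\|\tilde b_s\|^2$. Define

$$t_0=1+4p\Lambda\sum_{s\notin U}\|\tilde b_s\|^2 .$$

Then $S(t_0)\subseteq U$, and $t_0=O_P(1)$ by (B.1) and (B.8).

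*Part 1.* By (B.6), the inequality $MBIC(\hat t)\le MBIC(t_0)$ gives

$$N\ln\Big(1+\frac{d(\hat t)}R\Big)+|S(\hat t)|\ln N\le\frac{Nd(t_0)}R+p^*\ln N=p^*\ln N+O_P(1). \tag{B.9}$$

Both terms on the left are nonnegative. The bound on the second shows that the integer $|S(\hat t)|$ is at most $p^*$ with probability tending to one. The bound on the first shows that $d(\hat t)=O_P(\ln N)$, so

$$\|\hat B(\hat t)-B_0\|=O_P\big(\sqrt{\ln N/N}\big).$$

Hence $S(\hat t)\supseteq U$ with probability tending to one. The two facts together give $\Pr(S(\hat t)=U)\to1$.

*Part 4.* Suppose $S(\hat t)=U$. Then $|S(\hat t)|\ge|S(t_0)|$, so $MBIC(\hat t)\le MBIC(t_0)$ forces $Q(\hat B(\hat t))\le Q(\hat B(t_0))$. Both matrices lie in $\mathcal V$. By (B.7) and Lemma B.1(3),

$$\|\hat B(\hat t)-B^*\|_G\le\|\hat B(t_0)-B^*\|_G\le\frac{t_0}{\sqrt\lambda}\Big(\sum_{s\in U}\|\tilde b_s\|^{-2}\Big)^{1/2}=O_P(N^{-1/2}).$$

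Dividing by $\sqrt\lambda$ proves part 4. It remains to establish parts 2 and 3 for the oracle estimator.

*Part 3.* Fix a cell $z$ and suppress it from the notation. Let $\beta^*$ be the corresponding row of $B^*$. We have $G\tilde\beta=\sum_iX_iY_iL(Z_i,z,\hat\Theta)$ and $[G\beta_0]_U=G_{UU}\beta_{0U}$. The normal equations for $\beta^*_U$ therefore give

$$\sqrt N(\beta_U^*-\beta_{0U})=(G_{UU}/N)^{-1}\big[(G/N)\sqrt N(\tilde\beta-\beta_0)\big]_U . \tag{B.10}$$

This is $O_P(1)$ by (B.1) and Lemma 2.1(1).

*Part 2.* Under Assumption 2, (B.5) gives $(G-C)/N\to_P0$, and hence $G_{UU}/N\to_PA$. By Lemma 2.1(2) and (B.2), the vector in square brackets in (B.10) equals $\xi_N+o_P(1)$. So (B.10) equals $A^{-1}\xi_{N,U}+o_P(1)$, and $\xi_{N,U}\to_DN(0,\Omega)$. ∎

### B.6. Details for the remarks

*Remark 2.1.* Deleting the covariates with $\hat\theta_s=1$ merges cells whose kernel weights are identical. It amounts to keeping one representative of each merged class in the sum over $j$ that defines $Q$. Merged cells have the same $\tilde\beta$. By Lemma 2.1(1) and the finiteness of $\mathcal D$, they have the same $\beta_0$ with probability tending to one. Thus only repeated rows of $\tilde B$ and $B_0$ are removed, and the columns of $B_0$ indexed by $U$ stay bounded away from zero.

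Each observation has weight one at its representative, so (B.8) still holds. Sections B.3–B.5 then apply unchanged. Under Assumption 2, $\hat\Theta\to_P0$, so with probability tending to one nothing is deleted.

*Remark 2.2.* Take $p=r=1$ and $X_i=1$. Let $Z_i$ be Bernoulli$(1/2)$, and let $\varepsilon_i$ be standard normal and independent of $Z_i$. Set $\beta_0(z)=zN^{-1/2}(\ln N)^{1/4}$. For each $N\geq2$ this law satisfies the conditions of Appendix A, apart from its dependence on $N$, and $\|b_{01}\|\gg N^{-1/2}$.

The quantities $e_i$, $h_i$ and $\check\beta-\beta_0$ do not depend on $\beta_0$. So the proofs of Lemma 2.1(1) and (B.8) remain valid, and $\|\tilde B\|_G^2=O_P(\sqrt{\ln N})$. For the zero fit, $N\{MBIC-\ln(R/N)\}$ is at most $N\|\tilde B\|_G^2/R=o_P(\ln N)$. For any nonzero fit it is at least $\ln N$. The empty model is therefore selected with probability tending to one.
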